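# Learning Latent Bandits from Short Sessions in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *latent bandit*, rewards depend on a hidden state that takes one of $m$ values and stays fixed during a session of $n$ rounds. Algorithms for this problem are usually handed a reward model. We show that a learner with no model can nearly match the best policy that has one, using polynomial time and polynomially many sessions. We assume no separation, rank or identifiability condition, and $n$ may be far smaller than $m$.

For problems without context, the learned policy has regret $\tilde O(\mathcal R_*+\sqrt n)$ on every instance. Here $\mathcal R_*$ is the minimax regret of that instance when its model is known and its noise is Gaussian. This result uses adaptively designed training sessions, and we prove that polynomially many passive sessions cannot replace them. For linear contextual problems with $K$ arms, passive logs suffice for regret $\tilde O(\sqrt{Kn})$.

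## 1 Introduction

A recommender system meets many users and meets each of them briefly. If users fall into a limited number of types, the system can hope to learn the types from past sessions. It can then spend the few rounds of a new session finding out which type it faces. Latent bandits [1, 2, 3] formalize this plan.

Hong et al. [1] analyze its online half. Given a reward model with error $\varepsilon$, their algorithms have regret $O(m+n\varepsilon+\sqrt{mn\log n})$. This leaves two questions.

The first is where the model comes from. Spectral methods [4] need rank conditions. Without such conditions, the method of Kwon et al. [5] uses $\mathrm{poly}(K)+\mathrm{poly}(m,n)^{\min(m,n)}$ sessions.

The second is how well a model can be used. The bound $\sqrt{mn}$ says nothing when $n<m$. Yet some models allow tiny regret in this regime, because a few pulls reveal the state.

We address both questions at once. Can a learner that sees only short sessions do almost as well, in polynomial time, as the best policy that knows the model?

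We make three contributions.

1. We recover the mean vectors of an arbitrary $m$-component mixture with bounded covariances, to constant accuracy and in polynomial time, from polylogarithmically many observations per session (Theorem 1). This gives an offline learning method for contextual latent bandits (Corollary 1).
2. Our main result answers the question positively for problems without context, with minimax regret as the benchmark (Theorem 2). The learner builds an exploration policy directly and never estimates the whole model.
3. We show that this guarantee is impossible with polynomially many passive sessions, even given unlimited computation (Theorem 3).

Section 3 presents the algorithms and Section 4 states their guarantees. The appendix contains the proofs.

## 2 Problem Formulation

There are $K$ arms and at most $m$ latent states. A *session* begins with a hidden draw $S\sim P_1$ and lasts $n$ rounds. In round $t$, the agent sees a context $X_t$, pulls an arm $A_t$ and receives a reward $R_t$. Contexts are i.i.d. and independent of $S$.

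The reward is a fresh draw from a distribution determined by $(A_t,X_t,S)$. It has mean $\mu(A_t,X_t,S)\in[0,1]$ and $1$-sub-Gaussian noise. The regret in state $s$ and the Bayes regret are

$$
\mathcal R(n;s)=\mathbb E_s\sum_{t=1}^n\Big[\max_a\mu(a,X_t,s)-\mu(A_t,X_t,s)\Big],\qquad \mathcal{BR}(n)=\sum_sP_1(s)\,\mathcal R(n;s).
$$

The learner knows $m$, $K$ and $n$, but neither $P_1$ nor the reward distributions. It observes independent training sessions, each of at most $n$ rounds, and outputs a policy for new sessions. We call a state *$\eta$-frequent* if $P_1(s)\ge\eta$. Running times count arithmetic operations. We consider two sources of data.

**Passive logs.** The policies that generate the training sessions are fixed in advance. For our upper bound, arms are logged uniformly at random, and $\mu(a,x,s)=\langle\phi(a,x),\theta_s\rangle$ for known features $\phi(a,x)\in\mathbb R^d$. We assume that the features are normalized so that $\mathbb E[\phi\phi^\top]=I$ under the logging policy. This normalization involves no rewards. Rescaled indicator features give the tabular case.

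**Designed sessions.** The learner chooses the policy of each training session after seeing the earlier sessions. Here there is no context, and we write $\mu_*(s)=\max_a\mu(a,s)$. Our benchmark is

$$
\mathcal R_*(n)=\inf_\pi\max_s\mathcal R^\pi(n;s),
$$

computed with the true means and $\mathcal N(0,1)$ noise. The policy $\pi$ knows the model and has unlimited computation. For unit Gaussian rewards, $\mathcal R_*(n)$ is exactly the minimax regret of the instance. In general, it is at most any worst-case guarantee that holds for all $1$-sub-Gaussian noise, such as that of [1].

## 3 Algorithms

We first give an estimator for grouped data, then one algorithm for each data source. Sample sizes left unspecified are polynomial and are fixed in the appendix.

### 3.1 Recovering Latent Means (`ListMeans`)

Let $w$ be a distribution on at most $m$ states, and let $v_s\in\mathbb R^d$ satisfy $\|v_s\|\le V$. A *group* consists of a hidden $S\sim w$ and $J$ observed vectors. Given $S$, these are i.i.d. with mean $v_S$ and covariance at most $I$. We want to estimate the $v_s$ to accuracy $r$.

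The algorithm learns a test for whether two groups have the same state. Following Liu and Li [7], it compresses a high tensor power by repeated projection.

Set $r_0=r/9$, $q=1+\lceil\log_{10}m\rceil$ and $\Gamma=2\sqrt{2q}\,m^2d\,5^q$. Reserve one vector of each group, and average the others in disjoint blocks of size $\lceil200q/r_0^2\rceil$. A *scale* is a number $\rho=2^ir_0\le2V$ with integer $i\ge0$. For two groups and a scale, let $Z_1,Z_2,\dots$ be the differences of corresponding block averages, divided by $\rho$.

**Algorithm 1: `ListMeans`**

1. For each scale, set $W_0=1$. For $j=1,\dots,q$:
   - Draw fresh pairs of groups. For each pair, compute $G=[W_{j-1}(Z_1\otimes\cdots\otimes Z_{j-1})]\otimes Z_j$, and compute a second copy $G'$ from other blocks. Replace either vector by $0$ if its norm exceeds $\Gamma$.
   - Let $\hat\Sigma$ be the symmetrized average of $GG'^\top$. Let the rows of $Q_j$ be its top $m^2$ eigenvectors, or all of them if there are fewer.
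   - Set $W_j=Q_j(W_{j-1}\otimes I)$.
2. Say that two groups *match* if, at every scale, $\|W_q(Z_1\otimes\cdots\otimes Z_q)\|\le1/3$ in a majority of repetitions on disjoint blocks.
3. Draw a set of *anchor* groups and a larger *pool* of groups. For each anchor, average the reserved vectors of the pool groups that match it.
4. Return a maximal subset of these averages whose pairwise distances exceed $6r_0$.

The matrix $W_j$ is never stored. It is applied to a product tensor by applying $Q_1,\dots,Q_j$ in turn.

### 3.2 Learning from Passive Logs (`ListEXP4`)

**Algorithm 2: `ListEXP4`**

1. Treat each logged session as a group with vectors $R_t\phi(A_t,X_t)/\sqrt2$. Run `ListMeans` and multiply its output by $\sqrt2$.
2. For each resulting vector $\hat\theta$, form the expert $x\mapsto\arg\max_a\langle\phi(a,x),\hat\theta\rangle$.
3. In a new session, run EXP4 [12] on these experts. Clip the rewards to $[-h,1+h]$, where $h=2\sqrt{\log(2n)}$, and rescale them to $[0,1]$.

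### 3.3 Learning from Designed Sessions (`TreeSearch`)

When $K\gg n$, a session sees almost none of the arms, and the error in Corollary 1 is too large. We instead apply `ListMeans` to short sequences of arms, which we choose one node at a time in a decision tree.

Fix $\eta,\delta\in(0,1]$ and a large universal constant $C_0$. Let

$$
L=\Big\lceil C_0\log\frac{2mKn}{\eta\delta}\Big\rceil,\quad T=\Big\lfloor\frac n{L^{11}}\Big\rfloor,\quad r=L^{-3},\quad \epsilon=\frac1{100\sqrt T},\quad \omega=\frac\eta{8K}.
$$

We assume $n\ge2L^{11}$, since otherwise Theorem 2 holds for every policy. Training tries the guesses $U=\sqrt n,2\sqrt n,4\sqrt n,\dots$ for the achievable regret and keeps the first one that is not rejected. We write $B=1000U$.

**Trees.** A tree has a target reward $\lambda$ and a tolerance $g\ge B/T$. Each expanded node holds a *plan*, which is a sequence of arms $(a_1,\dots,a_k)$, and a threshold $b\in[B,2B]$. A *pass* pulls the arms of the plan once, in order.

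On arriving at an expanded node, the agent begins a pass. If the running sum of $\lambda-R_t$ in this pass exceeds $b$, it stops and moves to the node's *abort child*. Otherwise, the outcome depends on the type of node.

- At a *candidate node*, the plan repeats one arm, and the tree returns that arm.
- A *splitting node* also holds a list of points in $\mathbb R^k$, partitioned into cells. The agent averages $L^8$ further passes and finds the nearest list point $\hat v$. It moves to the child for the cell that contains $\hat v$.

At an unexpanded node, the tree returns nothing. A *search* for $(\lambda,g)$ runs $L$ independently trained trees in order and stops as soon as one returns an arm.

**Algorithm 3: `TreeSearch` in a new session**

1. Set $y=0$ and $\Delta=1$, and let $\hat a$ be any arm.
2. While $\Delta/36\ge B/T$:
   - Run the search for $\lambda=y+\Delta/2$ and $g=\Delta/36$.
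   - If it returns an arm, store that arm as $\hat a$ and set $y\leftarrow y+\Delta/4$.
   - Set $\Delta\leftarrow3\Delta/4$.
3. Pull $\hat a$ until the session ends.

The loop has at most $1+\log_{4/3}n\le L$ iterations. Thus at most $2n^3$ pairs $(\lambda,g)$ can occur, and we train a search for each.

**Training.** A *measurement* of an arm is the average of $L^2T$ pulls, clipped to $[0,1]$. A training session first measures a uniformly random arm. It is discarded unless the result is at least $\lambda+\epsilon$. This filter removes almost all sessions whose state has no arm of mean at least $\lambda$.

A retained session is routed through the part of the tree already built. The *mass* of a node is the probability that a session passes the filter and reaches that node. We estimate masses to within $\omega/2$. We expand a node if its depth is less than $L$ and its estimated mass is at least $\omega$.

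To expand a node, we use the remaining rounds of the sessions that reach it. Let $w$ be the distribution of their states. For a plan, write $v_s=(\mu(a_i,s))_{i\le k}$.

**Algorithm 4: Expanding a node**

1. For each arm $a$, let $\bar\mu(a)$ be the median of its measurements over many sessions. Set $c(a)=\lambda-\bar\mu(a)$.
2. If $c(a)\le g$ for some $a$, make a candidate node whose plan repeats that arm $\lceil B/(3g)\rceil$ times.
3. Otherwise, make a splitting node. Start from the empty plan and repeat:
   - Run `ListMeans` on passes of the plan, with $V=\sqrt n$, accuracy $r$ and frequency threshold $\omega/(mn)$. This defines $\hat v$.
   - Let $\bar v=(\bar\mu(a_i))_{i\le k}$, and let $E$ be the event $\|\hat v-\bar v\|\le1$. For the empty plan, $E$ is certain. Estimate, to within $1/n$,
   $$\alpha=\mathbb P_w(E),\qquad I(a)=\mathbb E_w\big[\mathbf 1_E\,(\mu(a,S)-\bar\mu(a))^2\big].$$
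   - If $\hat\alpha<1/2$, stop. Otherwise, append an arm with $\hat I(a)\ge0.03\,c(a)/U$. If there is no such arm, reject $U$.
4. At a splitting node, partition the final list. Each point in turn draws an exponential radius with mean $1/(40L)$ and forms a cell from the unassigned points within that radius.
5. Draw $b$ uniformly from $[B,2B]$.

Two extra pulls $R,R'$ of arm $a$ give the unbiased estimate $\mathbf 1_E(R-\bar\mu(a))(R'-\bar\mu(a))$ of $I(a)$.

## 4 Regret Analysis

### 4.1 Regret Decomposition

The regret of `ListEXP4` is the suboptimality of its best expert plus the regret of EXP4. For `TreeSearch`, the regret of a pass of length $k$ is

$$
\sum_{i=1}^k\big[\mu_*(s)-\mu(a_i,s)\big]=\sum_{i=1}^k\big[\lambda-\mu(a_i,s)\big]+k\,\big[\mu_*(s)-\lambda\big].\tag{1}
$$

The abort rule bounds the first term by $O(B)$. For the second term, we show that $k\le B/g$ and that the outer loop keeps $\mu_*(s)-\lambda\le18g$.

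### 4.2 Key Steps in the Proofs

**Step 1: A test for equal states.** Tensor powers amplify the difference between signal and noise. Projecting them onto $m^2$ dimensions keeps the signal and discards most of the noise. We truncate $G$ and $G'$ separately, so each pair of states adds at most one to the rank of the moment matrix, however far apart the states are. This lets us treat each scale on its own, with no separation assumption.

**Step 2: Low minimax regret gives cheap informative plans.** We run a near-minimax policy against the median rewards. Its expected pulls must distinguish the medians from every state that has a good arm. The greedy rule in Algorithm 4 therefore always has an arm to choose.

**Step 3: Every node splits its population.** If nearly all states fell in one cell, that cell would be close to the medians, and the plan would not have stopped. Hence the trees have logarithmic depth.

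**Step 4: A frequent state follows one path.** Noise could scatter a state over superpolynomially many nodes, each too rare to train. Random thresholds and cells prevent this with probability at least $1/2$ per tree.

### 4.3 Regret Bounds

Throughout, $C$ denotes a universal constant. We begin with the estimator.

**Theorem 1.** *Let $r,\eta,\delta\in(0,1]$, $V\ge1$ and $\Lambda=\log\frac{2mdV}{r\eta\delta}$. Suppose that $J\ge C\Lambda\log^2(2m)/r^2$. Then `ListMeans` uses $\mathrm{poly}(m,d,V,1/r,1/\eta,1/\delta)$ groups and time. With probability at least $1-\delta$, it returns at most $m$ vectors, and every $v_s$ with $w(s)\ge\eta$ is within $r$ of one of them.*

**Corollary 1.** *Let $\Lambda=\log\frac{2mdn}{\eta\delta}$. With $\mathrm{poly}(m,d,K,n,1/\eta,1/\delta)$ passive sessions and time, `ListEXP4` has the following guarantee with probability at least $1-\delta$. For every $\eta$-frequent state $s$, its list contains a vector within $C\log(2m)\sqrt{\Lambda/n}$ of $\theta_s$, and*

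$$
\mathcal R(n;s)\le C\log(2m)\sqrt{Kn\Lambda}.
$$

The dependence on both $m$ and $d$ is polylogarithmic. When $m,d,n\ge K$, this rate is worst-case optimal up to logarithms, even for a known model [12]. Our main result adapts to the instance.

**Theorem 2.** *With $\mathrm{poly}(m,K,n,1/\eta,1/\delta)$ designed sessions and time, `TreeSearch` outputs a polynomial-time policy with the following guarantee. With probability at least $1-\delta$, every $\eta$-frequent state $s$ satisfies*

$$
\mathcal R(n;s)\le C\log^{11}\Big(\frac{2mKn}{\eta\delta}\Big)\,\big(\mathcal R_*(n)+\sqrt n\big).
$$

For $\eta=1/(mn)$, the remaining states contribute at most $1$ to the Bayes regret. No lower bound on the prior probabilities is therefore needed.

**Corollary 2.** *With $\mathrm{poly}(m,K,n,1/\delta)$ designed sessions and time, `TreeSearch` attains $\mathcal{BR}(n)=\tilde O(\mathcal R_*(n)+\sqrt n)$ with probability at least $1-\delta$.*

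Since $\mathcal R_*(n)=O(m+\sqrt{mn\log n})$ by [1], the learned policy matches that known-model bound up to logarithms. It can also do far better, as the next result shows.

**Theorem 3.** *There is a constant $c>0$ such that, for all large $n$, there is a family of instances without context, with $\mathcal N(0,1)$ noise, a uniform prior, $m\le4n^4$, $K\le3n^2$ and $\mathcal R_*(n)=O(\log^2n)$, on which the following hold.*

1. *Any learner that sees at most $n^{c\log n}$ passive sessions has expected Bayes regret at least $n/3$ on some instance. This holds even if the logging policies adapt within a session.*
2. *The algorithms `mUCB` and `mTS` of [1], given the true model, have Bayes regret at least $n-1$.*

On this family, `TreeSearch` learns a policy with regret $\tilde O(\sqrt n)$ from $\mathrm{poly}(n)$ sessions.

## 5 Related Work

**Latent bandits.** Maillard and Mannor [2] introduced the problem. Zhou and Brunskill [3] combine learned policies with EXP4, as we do in Algorithm 2. Kausik et al. [6] learn a latent subspace offline, and their regret scales with its dimension, which can be $m$.

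The closest work on learning without separation is by Kwon et al. [5]. They find a policy within an additive error of the Bayes-optimal one, with a sample bound exponential in $\min(m,n)$. Their target is finer than ours, and our results do not imply theirs. We use a minimax benchmark and accept logarithmic factors and an additive $\sqrt n$ term. In return, both the number of sessions and the running time are polynomial.

**Mixture models.** Iterated projection of moment tensors, and its use to test whether two samples share a component, are due to Liu and Li [7]. They apply it to separated mixtures, and Diakonikolas and Kane [8] develop it further. Theorem 1 adapts their method to grouped data, where separate truncation removes the need for separation and for moments beyond the second.

For mixed linear regression with comparable weights, the polynomial-time methods of [9, 11] need some batches of size about $\sqrt m$. The method of [10] reaches logarithmic batches at quasi-polynomial cost. Corollary 1 gives constant accuracy with polylogarithmic batches at polynomial cost.

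**Structured bandits.** For a known model class, the decision-estimation coefficient gives upper and lower bounds on minimax regret [13, 14]. Our Lemma 3 is a variant of the lower-bound argument in that work. Splitting a known class by greedy queries appears in [15], and examples with informative but suboptimal arms appear in [18]. Our random cells follow Bartal [16], and random thresholds are a standard tool in replicable learning [17].

## 6 Conclusions

A latent bandit algorithm need not be given a model, and it need not recover one in full. Polynomially many short sessions suffice to learn, in polynomial time, a policy that is nearly minimax for the true model. In general, those sessions must be designed adaptively.

The results are theoretical. We have not optimized the polynomials or the power of the logarithm, and both are large. It remains open whether Theorem 2 extends to contexts, and whether its benchmark can be replaced by the optimal Bayes regret.

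## A Proofs

### A.1 Proof of Theorem 1

Use $N_0=\lceil\eta^{-1}\log(8m/\delta)\rceil$ anchors, and set

$$
\eta_1=\frac{\delta}{8mN_0},\qquad \eta_0=\frac{r_0\eta_1}{8mV}.
$$

Call a state *light* if $w(s)<\eta_0$.

A pair of groups has a hidden label $p=(s,s')$, which takes at most $m^2$ values and has probability $w_p=w(s)w(s')$. At scale $\rho$, given $p$, the $Z_i$ are i.i.d. Their mean is $z_p=(v_s-v_{s'})/\rho$, and their covariance $D_p$ satisfies $D_p\preceq\sigma^2I$ with $\sigma^2=1/(100q)$.

Call $p$ *active* at this scale if neither state is light and $1\le\|z_p\|\le2$. Note that each $W_j$ has at most $m^2$ rows, and that these rows are orthonormal.

**Lemma 1.** *With polynomially many groups and probability at least $1-\delta/8$, every active label at every scale satisfies $\|W_qz_p^{\otimes q}\|^2\ge\|z_p\|^{2q}/2$.*

*Proof.* Let $\beta=1/\sqrt{2q}$. Fix a scale and a step $j$, and condition on $W_{j-1}$. Given $p$, the untruncated vector $G$ has mean $g_p=(W_{j-1}z_p^{\otimes(j-1)})\otimes z_p$. Let $\tilde g_p$ be its mean after truncation.

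If $p$ is active, then $\mathbb E[Z_iZ_i^\top\mid p]\preceq5I$, so $\mathbb E[GG^\top\mid p]\preceq5^qI$. The dimension of $G$ is at most $m^2d$. Hence

$$
\|g_p-\tilde g_p\|\le\frac{\mathbb E[\|G\|^2\mid p]}{\Gamma}\le\frac{m^2d\,5^q}{\Gamma}=\frac\beta2.
$$

The two truncated copies are independent given $p$. Thus $\hat\Sigma$ has expectation $\Sigma=\sum_pw_p\tilde g_p\tilde g_p^\top$, which has rank at most $m^2$. Each sample has Frobenius norm at most $\Gamma^2$. By Chebyshev's inequality and a union bound, polynomially many samples give

$$
\|\hat\Sigma-\Sigma\|\le\zeta:=\eta_0^2\beta^2/8
$$

at all scales and steps, with probability at least $1-\delta/8$.

By Weyl's inequality, every discarded eigenvalue of $\hat\Sigma$ is at most $\zeta$. A unit vector $e$ orthogonal to the rows of $Q_j$ therefore satisfies $w_p\langle e,\tilde g_p\rangle^2\le e^\top\Sigma e\le2\zeta$. For active $p$, this gives $|\langle e,\tilde g_p\rangle|\le\beta/2$, and so $|\langle e,g_p\rangle|\le\beta$. By Pythagoras' theorem,

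$$
\|W_jz_p^{\otimes j}\|^2=\|Q_jg_p\|^2\ge\|z_p\|^2\,\|W_{j-1}z_p^{\otimes(j-1)}\|^2-\beta^2.
$$

Divide by $\|z_p\|^{2j}\ge1$ and sum over $j$. Since $q\beta^2=1/2$, the claim follows. ∎

**Lemma 2.** *Suppose that the conclusion of Lemma 1 holds, and let $F=W_q(Z_1\otimes\cdots\otimes Z_q)$ for a fresh pair. If the two states are equal, then $\mathbb P(\|F\|>1/3)\le0.1$. If the label is active, then $\mathbb P(\|F\|\le1/3)\le0.1$.*

*Proof.* For equal states, $z_p=0$, and

$$
\mathbb E\|F\|^2=\operatorname{tr}(W_qD_p^{\otimes q}W_q^\top)\le m^2\,100^{-q}\le0.01.
$$

Markov's inequality gives the first claim.

For an active label, write $z=z_p$. Let $X$ be the component of $F$ along its mean $W_qz^{\otimes q}$. Then $\mathbb EX\ge\|z\|^q/\sqrt2$ by Lemma 1.

The covariance of $Z_1\otimes\cdots\otimes Z_q$ is $(zz^\top+D_p)^{\otimes q}-(zz^\top)^{\otimes q}$. Expanding the product bounds its operator norm by

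$$
(\|z\|^2+\sigma^2)^q-\|z\|^{2q}\le(e^{0.01}-1)\|z\|^{2q}.
$$

Thus $\operatorname{Var}X\le0.021(\mathbb EX)^2$. By Chebyshev's inequality, $X>\mathbb EX/2>1/3$ with probability at least $0.9$. ∎

Two non-light states at distance at least $r_0$ form an active label at some scale. With $O(\Lambda)$ repetitions, the match test therefore has any prescribed inverse-polynomial error, both on such pairs and on equal states. This requires $O(\Lambda q^2/r_0^2)$ vectors per group, as the theorem allows.

Take a pool of sufficiently large polynomial size $N$. Each of the following fails with probability at most $\delta/8$.

- Every state with $w(s)\ge\eta$ occurs among the anchors.
- Every anchor has a state with $w(s)\ge\eta_1$.
- The pool has at most $2m\eta_0N$ light groups, and at least $\eta_1N/2$ groups from each state with $w(s)\ge\eta_1$.
- No test between an anchor and a pool group makes either of the two errors above.

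On these events, consider an anchor with state $s$. It matches at least $\eta_1N/2$ groups, and every non-light match has its mean within $r_0$ of $v_s$. The average of the matched means is therefore within

$$
r_0+2V\cdot\frac{2m\eta_0N}{\eta_1N/2}=2r_0
$$

of $v_s$.

Given the states, the reserved vectors are independent of the tests. Their average noise has expected squared norm at most $2d/(\eta_1N)$. For large polynomial $N$, this noise is at most $r_0$ for all anchors, except with probability $\delta/8$.

Every anchor's average is now within $3r_0$ of its own mean. The last step keeps at most one average per state. It leaves every anchor's mean within $9r_0=r$ of the output. ∎

### A.2 Proof of Corollary 1

Given $S=s$, the vectors $R_t\phi(A_t,X_t)/\sqrt2$ are i.i.d. with mean $\theta_s/\sqrt2$. Their covariance is at most $I$, because $\mathbb E[R_t^2\mid A_t,X_t,S]\le2$. Also, $\|\theta_s\|^2=\mathbb E[\mu(A_t,X_t,s)^2]\le1$.

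Apply Theorem 1 with $J=n$ and $V=1$. For each $\eta$-frequent $s$, it gives a vector with

$$
\|\hat\theta-\theta_s\|\le\varepsilon:=C\log(2m)\sqrt{\Lambda/n}.
$$

If $\varepsilon\ge1$, the list $\{0\}$ suffices. The expected gap of the corresponding expert is at most

$$
2\,\mathbb E\max_a|\langle\phi(a,X),\hat\theta-\theta_s\rangle|\le2\Big(\mathbb E\sum_a\langle\phi(a,X),\hat\theta-\theta_s\rangle^2\Big)^{1/2}\le2\sqrt K\,\varepsilon.
$$

For rewards in $[0,1]$ and at most $m$ experts plus the uniform one, EXP4 has expected regret $O(\sqrt{Kn\log(2m)})$ against each expert [12]. Rescaling multiplies this by $O(\sqrt{\log(2n)})$. Clipping changes each mean by at most $2\int_h^\infty e^{-x^2/2}dx\le1/n$. Adding these terms proves the bound. ∎

### A.3 Proof of Theorem 2

The following lemma is the only place where the benchmark enters.

**Lemma 3.** *Let $U\ge\mathcal R_*(n)+\sqrt n$. Suppose that $c(a)=\lambda-\bar\mu(a)\in[2U/n,1]$ for all arms. Then there are weights $N(a)\ge0$ such that $\sum_aN(a)c(a)\le3U$ and*

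$$
\sum_aN(a)\big(\mu(a,s)-\bar\mu(a)\big)^2\ge\frac14\qquad\text{whenever }\mu_*(s)\ge\lambda.
$$

*Proof.* Take a policy whose worst-case regret under Gaussian noise is less than $U-\sqrt n/2$. Run it with rewards $\mathcal N(\bar\mu(a),1)$, and stop at the first time $\tau$ when $\sum_{t\le\tau}c(A_t)\ge2U$. Then $\tau\le n$. Let $N(a)$ be the expected number of pulls of $a$. This gives $\sum_aN(a)c(a)\le2U+1\le3U$.

Suppose that the second claim fails for some $s$. By Markov's inequality, the event

$$
\sum_{t\le\tau}\big(\mu(A_t,s)-\bar\mu(A_t)\big)^2\le1
$$

has probability at least $3/4$ in this run. By the chain rule, the KL divergence from this stopped run to the stopped Gaussian run in state $s$ is at most $1/8$. By Pinsker's inequality, the event has probability at least $1/2$ in state $s$.

On the event, the Cauchy–Schwarz inequality gives

$$
\sum_{t\le\tau}\big[\mu_*(s)-\mu(A_t,s)\big]\ge\sum_{t\le\tau}c(A_t)-\sqrt n\ge2U-\sqrt n.
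$$

Gaps are nonnegative, so the regret in state $s$ is at least $U-\sqrt n/2$. This is a contradiction. ∎

**Concentration.** Below, $L$ exceeds any required constant by the choice of $C_0$. Let $\kappa=2\sqrt{TL}$, and note that $2\kappa/B\le L^{-5}$. In any state, each of the following fails with probability at most $e^{-L}$.

- **(C1)** A measurement is within $\epsilon$ of the true mean.
- **(C2)** In a pass of length at most $T$, all partial sums of the noise lie in $[-\kappa,\kappa]$.
- **(C3)** If the list has a point within $r$ of $v_s$, then $\|\hat v-v_s\|\le3r$.

The first two follow from sub-Gaussian tail and maximal inequalities. For (C3), take list points with $\|x_0-v_s\|\le r$ and $\|x-v_s\|>3r$. Choosing $x$ over $x_0$ requires the averaged noise to have a component along $x-x_0$ of at least

$$
\frac{\|x-v_s\|^2-\|x_0-v_s\|^2}{2\|x-x_0\|}\ge\frac{\|x-v_s\|-\|x_0-v_s\|}{2}\ge r.
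$$

Summed over $x$, this has probability at most $me^{-L^8r^2/2}\le e^{-L}$.

**The training event.** Let $\mathcal E$ be the event that the following hold throughout training.

- All estimates of masses, of $\alpha$ and of $I(a)$ have their stated accuracy.
- Every call to `ListMeans` succeeds.
- Every random radius is at most $1/40$.
- Under $w$, a measurement of arm $a$ is at least $\bar\mu(a)$ with probability at least $0.45$, and at most $\bar\mu(a)$ with probability at least $0.45$.

While these hold, expanded nodes have mass at least $\omega/2$. Nodes at equal depth correspond to disjoint events, so a tree has at most $2L/\omega$ expanded nodes. Lemma 4 shows that plans have at most $T$ arms and that at most $L$ guesses are tried. Hence the number of estimates, calls and radii is at most a polynomial $N_1$, with $e^{-L}\le\delta/(4N_1)$.

Give each estimate and call failure probability $\delta/(4N_1)$. Polynomial sample sizes suffice, by Theorem 1, Chebyshev's inequality and, for the medians, Hoeffding's inequality. A sample from $w$ takes at most $2/\omega$ sessions in expectation. We include in $\mathcal E$ the event that a polynomial number of sessions supplies all these samples, and we cut training off at a polynomial time limit. A union bound over the first failure gives $\mathbb P(\mathcal E)\ge1-\delta/2$.

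Each call to Theorem 1 has $\Lambda\le L$ and needs at most $L^{10}$ passes per group. A training session therefore lasts at most

$$
L^2T+L(L^8+1)T+L^{10}T\le n
$$

rounds, counting the filter, the routing and the experiment.

On $\mathcal E$, (C1) and (C3) give the following at every expanded node, for every arm and every list computed there:

$$
\mathbb P_w\big(\mu(a,S)\ge\bar\mu(a)-\epsilon\big)\ge0.4,\qquad \mathbb P_w\big(\mu(a,S)\le\bar\mu(a)+\epsilon\big)\ge0.4,\tag{2}
$$

$$
\mathbb P_w\big(\mu_*(S)<\lambda\big)\le2e^{-L}/\omega\le0.01,\tag{3}
$$

$$
\mathbb P_w\big(\|\hat v-v_S\|>3r\big)\le\omega/n+e^{-L}\le1/n.\tag{4}
$$

**Lemma 4.** *On $\mathcal E$, no guess $U\ge\mathcal R_*(n)+\sqrt n$ is rejected. For every guess, all plans have length at most $B/g\le T$, and splitting plans satisfy $\sum_ic(a_i)\le150U$.*

*Proof.* At a splitting node, $1\ge c(a)>g\ge2U/n$ for all $a$. If $U\ge\mathcal R_*(n)+\sqrt n$, Lemma 3 applies. Whenever the construction continues, $\alpha\ge0.49$. By (3),

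$$
\sum_aN(a)I(a)\ge\tfrac14\,\mathbb P_w\big(E,\ \mu_*(S)\ge\lambda\big)\ge0.12.
$$

Some arm therefore has $I(a)\ge0.04\,c(a)/U$. The estimation error is at most $1/n\le0.01\,c(a)/U$, so this arm qualifies.

For any guess, the same error bound shows that each appended arm has $I(a)\ge0.02\,c(a)/U$. Let $I_j$ be this gain for the $j$-th appended arm, and let

$$
D_j(s)=\sum_{i\le j}\big(\mu(a_i,s)-\bar\mu(a_i)\big)^2.
$$

By (4), outside an event of probability $1/n$, the event $E$ for the first $j-1$ arms implies $D_{j-1}(S)\le(1+3r)^2\le1.21$. Increments of $D_j$ are at most $1$. Thus, for $k\le T$,

$$
\sum_{j\le k}I_j\le\mathbb E_w\sum_{j\le k}\mathbf 1\{D_{j-1}(S)\le1.21\}\big(D_j(S)-D_{j-1}(S)\big)+\frac kn\le2.21+\frac Tn\le3.
$$

It follows that $\sum_{i\le k}c(a_i)\le150U$ and $k\le150U/g\le0.15T$. In particular, the construction never reaches length $T$. A candidate plan has length $\lceil B/(3g)\rceil\le B/g$. ∎

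For a plan of length $k$, define

$$
M(s)=\max_{j\le k}\sum_{i\le j}\big[\lambda-\mu(a_i,s)\big].
$$

Under (C2), state $s$ aborts if $M(s)>b+\kappa$, and it does not abort if $M(s)<b-\kappa$.

**Lemma 5.** *On $\mathcal E$, every child has at most $0.95$ times the mass of its parent.*

*Proof.* We first show that $\mathbb P_w(M(S)\le B/2)\ge0.4$. By (C2), the abort child then receives at most a $0.61$ fraction of the mass.

At a candidate node, (2) shows that the repeated arm has mean at least $\lambda-g-\epsilon$ with probability at least $0.4$. For these states, $M(s)\le\lceil B/(3g)\rceil(g+\epsilon)\le B/2$, because $\epsilon/g\le10^{-5}$.

At a splitting node with a plan of length $k$, the first $k-1$ arms had $\alpha\ge0.49$. By (4), $D_{k-1}(S)\le1.21$ with probability at least $0.48$. For these states, $D_k(s)\le2.21$. Lemma 4 and the Cauchy–Schwarz inequality give

$$
M(s)\le150U+1.5\sqrt T\le B/2.
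$$

It remains to bound the children that correspond to cells. Given the state, the passes that determine $\hat v$ are independent of the first pass. It therefore suffices to show that $\hat v$, computed without the abort rule, lies in each cell with probability at most $0.95$.

Suppose that some cell violates this. Let $\mathcal Z$ be the set of states whose vectors are within $3r$ of that cell. By (4), $w(\mathcal Z)\ge0.94$. These vectors and the cell together have diameter at most $1/20+6r\le0.06$.

Let $\tilde v$ be the mean of $v_S$ given $S\in\mathcal Z$, and let $\sigma_i^2$ be its coordinate variances. Then $\sum_i\sigma_i^2\le0.06^2$. We must have

$$
|\bar v_i-\tilde v_i|\le\epsilon+2\sigma_i.
$$

Otherwise, Chebyshev's inequality would bound one of the probabilities in (2) by $0.25+0.06<0.4$.

Hence $\|\bar v-\tilde v\|\le\epsilon\sqrt T+0.12=0.13$, and the whole cell is within $0.19$ of $\bar v$. This gives $\alpha>0.95$, which contradicts the stopping condition $\hat\alpha<1/2$. ∎

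**Lemma 6.** *With probability at least $1-\delta$, the event $\mathcal E$ holds and every trained search has the following property. In each $\eta$-frequent state with $\mu_*(s)\ge\lambda+g$, it returns an arm with probability at least $1-2Le^{-L}$.*

*Proof.* Fix such a state and one tree. At a splitting node, let $\mathcal V$ be the set of list points within $3r$ of $v_s$. Call a node *ambiguous* if $|b-M(s)|\le\kappa$ or if $\mathcal V$ meets two cells.

Condition on everything before the node's threshold and radii are drawn. The first kind of ambiguity has probability at most $2\kappa/B\le L^{-5}$. For the second, consider the first ball that meets $\mathcal V$, a set of diameter at most $6r$. By memorylessness, this ball covers $\mathcal V$ with probability at least $e^{-240rL}$. The node is thus ambiguous with probability at most $241/L^2$.

Trace a path from the root. At an unambiguous node, go to the abort child if $M(s)>b$. Otherwise, stop at a candidate node, or go to the child whose cell contains $\mathcal V$. Also stop at an ambiguous or unexpanded node, or if $\mathcal V$ is empty.

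The path has at most $L$ expanded nodes, so it meets an ambiguous node with probability at most $241/L\le1/2$. This happens in all $L$ trees with probability at most $2^{-L}$. A union bound over states, searches and guesses costs at most $2mn^3L\,2^{-L}\le\delta/2$.

Now assume $\mathcal E$, and take a tree whose path has no ambiguous node. We show by induction that state $s$ follows the path to depth $j$ with probability at least $1-2je^{-L}\ge1/2$.

Since $g\ge2\epsilon$, state $s$ passes the training filter with probability at least $1/(2K)$. Its contribution to the mass of the current node is therefore at least $\eta/(4K)=2\omega$. By Lemma 5 and $0.95^L<\omega$, the node has depth less than $L$. So it is expanded, and $w(s)\ge2\omega$.

If the node is a splitting node, its list therefore has a point within $r$ of $v_s$. By (C2) and (C3), the session takes the prescribed step except with probability $2e^{-L}$. This completes the induction. The path can end only at a candidate node that returns its arm. ∎

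**The regret bound.** Fix a training outcome satisfying Lemma 6 and an $\eta$-frequent state $s$. We may let Algorithm 3 finish its loop even beyond round $n$, since this only increases regret.

It runs at most $L$ searches and visits at most $L^3$ expanded nodes. Except with probability $3L^3e^{-L}\le1/n$, (C2) holds in every first pass, and every search with $\mu_*(s)\ge\lambda+g$ returns an arm. The exceptional event contributes at most $1$ to the $n$-round regret.

Outside that event, every pass satisfies

$$
\sum_i\big[\lambda-\mu(a_i,s)\big]\le b+\kappa+1\le3B,\tag{5}
$$

where the sum is over the arms actually pulled. For a first pass, this follows from the abort rule. Later passes occur only after a completed first pass, and they have the same sum. At a candidate node, $k\ge B/(3g)$, so (5) shows that a returned arm has mean at least $\lambda-9g$.

The loop therefore maintains the invariant

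$$
y\le\mu(\hat a,s)\le\mu_*(s)\le y+\Delta.
$$

Indeed, if an arm is returned, its mean is at least $\lambda-9g=y+\Delta/4$, and the update leaves the upper endpoint unchanged. If no arm is returned, then $\mu_*(s)<\lambda+g\le y+3\Delta/4$.

The invariant gives $\mu_*(s)-\lambda\le\Delta/2=18g$. By (1), (5) and Lemma 4, each pass has regret at most $21B$. There are at most $L^3(L^8+1)\le2L^{11}$ passes.

When the loop ends, the gap of $\hat a$ is less than $36B/T$. The remaining regret is at most $36nB/T\le72L^{11}B$. In total,

$$
\mathcal R(n;s)\le114\,L^{11}B+1.
$$

By Lemma 4, the accepted guess satisfies $U\le2(\mathcal R_*(n)+\sqrt n)$. Substituting $B=1000U$ proves the theorem. ∎

### A.4 Proof of Theorem 3

Let $k=\lceil2\log_2n\rceil$. Fix $H\in\mathbb F_2^{k\times2k}$ such that every nontrivial combination of its rows has more than $k/5$ ones. Such a matrix exists. For a uniformly random matrix, the expected number of violations is at most $2^{-k}\sum_{j\le k/5}\binom{2k}{j}\le2^{-0.06k}<1$.

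The state $z$ is uniform on $\mathbb F_2^{2k}$. By the choice of $H$, the vector $Hz$ is uniform and independent of any fixed set of at most $k/5$ coordinates of $z$.

There are $n^2$ *ordinary* arms and $2^k$ *prize* arms, the latter indexed by $\mathbb F_2^k$. An instance is specified by a shift $\xi\in\mathbb F_2^k$ and by $2k$ distinct ordinary arms, which we call *probes*. In state $z$:

- probe $i$ has mean $z_i/2$;
- prize arm $Hz+\xi$ has mean $1$;
- every other arm has mean $0$.

A policy that knows the model reads each bit with $O(\log n)$ pulls, with total error probability at most $1/n$. It then pulls the indicated prize arm. Thus $\mathcal R_*(n)=O(\log^2n)$.

For the first claim, choose the probes and $\xi$ uniformly at random. Compare a logged session with a *decoupled* session, in which the winning prize arm is uniform and independent of $z$.

Any transcript that touches at most $k/5$ probes has the same density in both sessions. The total variation distance between them is therefore at most the probability of touching $j=\lfloor k/5\rfloor+1$ probes.

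Averaged over the probe locations, each newly pulled ordinary arm is a probe with conditional probability at most $2k/(n^2-n)$. The expected distance is thus at most

$$
\binom nj\Big(\frac{2k}{n^2-n}\Big)^j\le\Big(\frac{2k}{n-1}\Big)^j=n^{-\Omega(\log n)}.
$$

For small enough $c$, replacing all $n^{c\log n}$ logged sessions by decoupled ones changes the joint law of the instance and the logs by $o(1)$.

Decoupled logs are independent of $\xi$. In the new session, the winning arm $Hz+\xi$ is then uniform, even given the logs, the probes and $z$. Until that arm is pulled, the observations agree with those of a problem in which all prize arms have mean $0$. So it is pulled with probability at most $n/2^k\le1/n$.

Every other arm has gap at least $1/2$. The expected Bayes regret, averaged over the family, is therefore at least $(1-o(1))n/2\ge n/3$.

For the second claim, `mUCB` and `mTS` pull only arms that are optimal in some state, and these are prize arms. By the same argument, they find the winning arm with probability at most $1/n$. Otherwise, they lose $1$ in every round. ∎
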